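\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\jh}{\widehat{\jmath}}
\newcommand{\Pb}{\widehat{P}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Identities for the critical amplitudes of jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

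\begin{abstract}
\noindent
Parisi and Zamponi recently proved the identity $a+b=1$ for the full
replica-symmetry-breaking (fullRSB) solution of jammed hard spheres in infinite
dimension. It is equivalent to the relation $\alpha=1/(2+\theta)$ between the gap
and force exponents. At an ordinary critical point, a relation between exponents
comes with a universal combination of amplitudes, and we ask which combinations
come with this one. We work with the fullRSB equations and assume a marginally
stable solution whose profile $\gamma(y)$ varies regularly with index
$-c\in(-1,0)$. No scaling ansatz is made for the other fields. We prove that the
gap $h(n)$ and the force $\phi(n)$ of equal rank $n$, counted per contact, obey
$h(n)/\phi(n)\sim\Rc\,n/\bar\phi$ as $n\to0$. Here $\bar\phi$ is the mean force and
$\Rc$ depends on $c$ alone. The small gaps therefore determine the weak forces,
prefactor included. For two packings at small mean square distance $\Delta$, we
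prove that the contacts broken in passing from one to the other carry a total force
asymptotic to a universal multiple of $\bar\phi\sqrt\Delta$. A dimensionless ratio
of the gaps they open to the forces they lose is obtained in closed form: it tends
to $(1-2\alpha)/[\alpha^{3/2}(2-\alpha)]$.
\end{abstract}

\section{Introduction and motivation}
\label{sec:intro}

\subsection{Jamming, scaling relations, and critical amplitudes}

A jammed packing of spheres has many pairs that nearly touch and few contacts that
carry almost no load. The density of small gaps $h$ diverges as $h^{-\alpha}$, and
that of weak forces $\phi$ vanishes as $\phi^{\theta}$. Wyart and
collaborators~\cite{Wyart,LDW} argued that marginal mechanical stability requires
$\alpha=1/(2+\theta)$.

In infinite dimension these exponents were computed by Charbonneau, Kurchan,
Parisi, Urbani and Zamponi (CKPUZ~\cite{CKPUZ,Fractal}). Their fullRSB profile
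decays as $\gamma(y)\propto y^{-c}$, and the region between gaps and forces is
described by two scaling functions $J(t)$, $p_1(t)$ and two further exponents $a$
and $b=(1+c)/2$. One has
\begin{equation}\label{eq:exponents}
\alpha=\frac ab=0.41269\ldots,\qquad
\theta=\frac{c-a}{b-c}=0.4231\ldots,\qquad c=0.4157\ldots
\end{equation}
The negative spherical perceptron has the same scaling solution~\cite{FP,FPSUZ}.
Parisi and Zamponi~\cite{PZ} proved that the scaling equations imply $a+b=1$, which
is Wyart's relation. They did so by testing the equation for $p_1$ against
$f(1-f)$, where $f=\one_{t<0}+\frac c2J''$, and by showing that
\begin{equation}\label{eq:K}
K=\int p_1(t)\,f(t)\,[1-f(t)]\,\dd t
\end{equation}
does not vanish.

In the theory of critical phenomena, each relation between exponents is accompanied
by a universal combination of amplitudes~\cite{PHA}. \emph{Which amplitudes are tied
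together by $a+b=1$?} The scaling equations alone cannot say, because they are
linear in $p_1$ and leave its normalization free. We show that the integral $K$,
whose sign was all that mattered in~\cite{PZ}, supplies what is missing: its value
is fixed by the mean contact force $\bar\phi$. Under the hypotheses summarized in
Sec.~\ref{sec:scope}, we then obtain two results.

The first concerns one packing. List the positive gaps and the contact forces in
increasing order, and let $h(n)$ and $\phi(n)$ be the entries whose rank is $n$
times the number of contacts. For hard spheres,
\begin{equation}\label{eq:intro1}
\frac{h(n)}{\phi(n)/\bar\phi}\;\sim\;\Rc\,n\qquad(n\to0),
\end{equation}
where $\sim$ always means that the ratio of the two sides tends to one. The power
of $n$ is Wyart's relation. The constant $\Rc$ is given by Eq.~\eqref{eq:R} in
terms of the scaling functions and does not depend on the packing fraction.

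The second concerns two packings at mean square distance $\Delta$. Call a contact
of the first packing \emph{broken} if it is open in the second. Let $S_\phi$ be the
total force that the broken contacts carried, $S_h$ the total gap that they open,
and $V$ half the sum of the squared changes of all forces, each divided by the
number of contacts. Then, as $\Delta\to0$,
\begin{equation}\label{eq:intro2}
S_\phi\sim\Rc'\,\bar\phi\,\sqrt\Delta,\qquad
\frac{S_h}{S_\phi}\sqrt{\frac V\Delta}\;\longrightarrow\;
\frac{1-2\alpha}{\alpha^{3/2}(2-\alpha)}.
\end{equation}
The constant $\Rc'$ again depends on $c$ alone. The second limit equals
$0.4149\ldots$ for the exponent in Eq.~\eqref{eq:exponents}. It is an elementary
function of $\alpha$, although neither $J$ nor $p_1$ is known in closed form.

The closest earlier result is in the preprint~\cite{OAI}, which treats the
microscopic perceptron at margin $-1$. It obtains the exponents, with computer
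assistance, and determines the masses of small gaps and weak forces up to
unspecified constant factors. In our notation, those bounds keep
$h(n)/(n\phi(n))$ between two positive constants. Equation~\eqref{eq:intro1}
identifies the limit of this ratio. Prefactors of other jamming laws, and their
dependence on dimension, were studied in~\cite{SRC}. For pairs of packings, the
overlap of contact networks was measured in~\cite{Fractal}, and the statistics of
jumps between states were computed in~\cite{FS}. We know of no earlier version of
Eq.~\eqref{eq:intro2}.

\subsection{Strategy of the proof}

The argument has four steps.

\begin{enumerate}\itemsep0.4em
\item \textbf{Gap and force as martingales (Sec.~\ref{sec:setup}).}
The fullRSB equations define a diffusion that runs down the hierarchy of states.
Along it, the conditional means of the gap and of the force are martingales, and
exactly one of them has a positive limit. This gives Gaussian bounds that are
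uniform in the level.

\item \textbf{Identities at every level (Sec.~\ref{sec:exact}).}
Averaging the Fisher--KPP equation of~\cite{PZ} gives a sum rule for the analogue
of $K$ at each level. Its constant can be evaluated at the top of the hierarchy,
far from the scaling regime.

\item \textbf{The scaling regime with its normalization (Sec.~\ref{sec:scaling}).}
The sum rule makes the rescaled distributions compact, and a spectral gap shows
that every limit is proportional to $p_1$. The sum rule then fixes the factor. This
leads to Eq.~\eqref{eq:intro1}.

\item \textbf{An algebraic identity (Sec.~\ref{sec:algebra}).}
We apply the test-function method of~\cite{PZ} to three functions built from the
probability that a pair ends as a contact. The resulting equations close and give
the limit in Eq.~\eqref{eq:intro2}.
\end{enumerate}

\subsection{What is assumed and what is proved}
\label{sec:scope}

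All our theorems are about solutions of the fullRSB equations, and none is a
statement about finite systems. As in~\cite{PZ}, we assume that a solution with
continuous replica symmetry breaking exists, is marginally stable at every level,
and lies on the physical branch. We also assume that $\gamma(y)$ is $y^{-c}$ times
a slowly varying factor, with $0<c<1$. The precise conditions are (H1)--(H3) below.
The convergence of the other fields to their scaling forms, and the matching with
the gap and force distributions, are proved. By \emph{universal} we mean depending
only on $c$.

Several ingredients are borrowed. The diffusion is standard for the Parisi
equation~\cite{SD,AC}, and so is the rule for the joint law of two
states~\cite{MV}. The nonnegative force martingale, the Schr\"odinger operator of
Sec.~\ref{sec:p1}, the selection of the exponent by its lowest eigenvalue, and the
use of limits under shifts of logarithmic time all appear in~\cite{OAI}. Our proofs
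use no result of that paper. The relation $a+b=1$ and isostaticity reappear along
the way and are not new.

\section{From the fullRSB equations to gaps and forces}
\label{sec:setup}

\subsection{The equations}

We start from~\cite[Eq.~(116)]{CKPUZ}, also displayed with its boundary conditions
in~\cite[Eq.~(A12)]{Fractal}, in the jamming limit. For spheres of diameter $D$ in
dimension $d$, a pair at distance $r$ has gap $h=d(r/D-1)$. We label the levels of
the hierarchy by
\begin{equation}\label{eq:Delta}
\Delta(y)=\frac{\gamma(y)}y-\int_y^\infty\frac{\gamma(z)}{z^2}\,\dd z\;\in(0,\Delta_1],
\end{equation}
the mean square distance between states in units of $D^2/d$. Dots denote
derivatives in $\Delta$ and primes derivatives in $h$, and $h_\pm=\max(\pm h,0)$.
Then $\dot\gamma=y$, and the field $\fh=-h_-^2/(2\gamma)+\jh$ solves
$\partial_\Delta\fh=\frac12\fh''+\frac12\dot\gamma\,(\fh')^2$. Define
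\[
\Phi=\fh',\qquad U=\gamma\Phi,\qquad G=h+U,\qquad F=-U',\qquad
k=\frac{\dot\gamma}\gamma,\qquad \Lc=\tfrac12\partial_h^2+kU\partial_h .
\]
Differentiation gives
\begin{equation}\label{eq:flow}
\dot\Phi=\Lc\Phi,\qquad \dot G=\Lc G,\qquad \dot F=\Lc F+kF(1-F).
\end{equation}
The last equation is the Fisher--KPP equation of~\cite{PZ}.

Let $X_s$ be the diffusion generated by $\Lc$, run toward \emph{decreasing} $s$.
Started from $h$ at level $\Delta$, it solves
\begin{equation}\label{eq:X}
X_s=h+\int_s^\Delta (kU)(s',X_{s'})\,\dd s'+W_{\Delta-s},\qquad 0<s\le\Delta,
\end{equation}
where $W$ is a Brownian motion. We write $\Prob_{\Delta,h}$ and $\E_{\Delta,h}$ for
its law and expectation. The CKPUZ equation for $\Pb$ is the forward equation of
this diffusion for the measure
$Q_\Delta(\dd h)=\frac{\widehat\varphi}2e^h\Pb\,\dd h$, where $\widehat\varphi$ is
the scaled packing fraction. This measure counts pairs per degree of freedom.
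Accordingly, we take $Q_\Delta$ to be the image of $Q_{\Delta_1}$ under the
diffusion. We write $\av{\cdot}_\Delta$ for integration against $Q_\Delta$, and
$\EE=\int Q_{\Delta_1}(\dd h)\,\E_{\Delta_1,h}$. Neither is normalized.

The following hypotheses are in force throughout.
\begin{itemize}
\item[(H1)] \emph{Physical branch.} $\gamma\in C^1(0,\Delta_1]$, $\dot\gamma>0$ and
$\gamma(0^+)=0$. The field $\Phi$ is a classical solution of Eq.~\eqref{eq:flow},
smooth in $h$, with $0\le F\le1$. Moreover $\jh'=\Phi-h_-/\gamma$ tends to $0$
uniformly in $h$ as $\Delta\to0$.
\item[(H2)] \emph{Marginal stability.} $Q_{\Delta_1}$ is a positive measure with
$\av{e^{-2h_+}}_{\Delta_1}<\infty$, and $\av{F^2}_\Delta=1$ for all
$\Delta\in(0,\Delta_1]$.
\item[(H3)] \emph{Regular variation.} $\Delta k(\Delta)\to\rho\in(0,\frac12)$ as
$\Delta\to0$.
\end{itemize}
The bounds on $F$ are those obtained in~\cite{PZ}, and (H2) is the vanishing of the
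replicon~\cite[Eq.~(193)]{CKPUZ}. We set
\[
c=\frac\rho{1-\rho},\qquad b=\frac{1+c}2,\qquad\text{so that}\qquad\rho=\frac c{2b}.
\]
If $\gamma(y)$ varies regularly with index $-c$, Karamata's theorem~\cite{BGT}
applied to Eq.~\eqref{eq:Delta} gives $\Delta\sim\frac c{1+c}\gamma/y$, which is (H3).

The model enters only through the conditions at the top level. For hard spheres
they are~\cite[Eq.~(A12)]{Fractal}
\begin{equation}\label{eq:HS}
Q_{\Delta_1}(\dd h)\propto e^{h+\fh(\Delta_1,h)}\dd h,\qquad
\av{\Phi^2}_{\Delta_1}=\frac1{\gamma(\Delta_1)}.
\end{equation}
For the perceptron at margin $-\mu<0$, with $q=1-\Delta_1>0$, they
are~\cite[Eqs.~(33), (34)]{FPSUZ}
\begin{equation}\label{eq:perc}
Q_{\Delta_1}(\dd h)\propto e^{-(h-\mu)^2/(2q)}\dd h,\qquad
\av{\Phi^2}_{\Delta_1}=\frac q{\gamma(\Delta_1)^2}.
\end{equation}

Below, $C$ is a positive constant that may depend on the solution and may change
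from line to line. We write $\omega(x)$ for any bound of the form $Ce^{-x^2/C}$. By
(H3) there is $\rho'\in(\rho,\frac12)$ such that, for $0<s\le\Delta\le\Delta_1$,
\begin{equation}\label{eq:potter}
k(s)\le\frac Cs,\qquad
\frac{\gamma(\Delta)}{\gamma(s)}\le C\Big(\frac\Delta s\Big)^{\rho'},\qquad
\int_0^\Delta\frac{\dd s}{\gamma(s)^2}\le\frac{C\Delta}{\gamma(\Delta)^2}.
\end{equation}

\subsection{Two martingales}

By It\^o's formula and Eq.~\eqref{eq:flow}, along the diffusion
\begin{equation}\label{eq:mart}
\dd G=(1-F)\,\dd W,\qquad \dd\Phi=-\frac F\gamma\,\dd W.
\end{equation}
Both martingales have bounded quadratic variation, by Eq.~\eqref{eq:potter}. They
therefore converge almost surely and in $L^2$ as $s\to0$. By (H1) the limits are
\begin{equation}\label{eq:limits}
G_0=\lim_{s\to0}\,(X_s)_+,\qquad \Phi_0=\lim_{s\to0}\frac{(X_s)_-}{\gamma(s)}.
\end{equation}
These are the variables of the two outer regimes of CKPUZ: $G_0$ is the gap of the
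pair and $\Phi_0$ is its force. The contact probability
\[
\Pi(\Delta,h)=\Prob_{\Delta,h}(\Phi_0>0)
\]
is smooth in $h$ and solves $\dot\Pi=\Lc\Pi$, by the Markov property and parabolic
regularity. The next lemma does not use (H2).

\begin{lemma}\label{lem:decay}
The functions $G$ and $\Phi$ are nonnegative, and almost surely exactly one of
$G_0$, $\Phi_0$ is positive. For all $\Delta$ and $h$,
\begin{gather}
(G\Phi)(\Delta,h)=\E_{\Delta,h}\int_0^\Delta\frac{F(1-F)}\gamma(s,X_s)\,\dd s,
\label{eq:GPhi}\\
\frac{|U-h_-|}{\sqrt\Delta}+|F-\one_{h<0}|+|\Pi-\one_{h<0}|+\sqrt\Delta\,|\Pi'|
\;\le\;\omega\big(h/\sqrt\Delta\big).\label{eq:decay}
\end{gather}
\end{lemma}

\begin{proof}
\textit{Positivity.} Equation~\eqref{eq:limits} gives $G_0,\Phi_0\ge0$ and
$G_0\Phi_0=0$. Hence $G,\Phi\ge0$, and Eq.~\eqref{eq:GPhi} follows from the
covariation of the martingales in Eq.~\eqref{eq:mart}. With Eq.~\eqref{eq:potter}
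it implies $GU\le C\Delta$. Since $\min(G,U)=U-h_-$,
\begin{equation}\label{eq:crude}
0\le U-h_-\le C\sqrt\Delta.
\end{equation}

\textit{One limit is positive.} Let $Z=\{G_0=\Phi_0=0\}$ and fix a large $R$. If
$h<-R\sqrt\Delta$, then $\Phi_0$ has mean at least $R\sqrt\Delta/\gamma$ and
variance at most $C\Delta/\gamma^2$, so $\Prob_{\Delta,h}(Z)\le C/R^2\le\frac12$. If
$h\ge-R\sqrt\Delta$, we use that the drift in Eq.~\eqref{eq:X} is nonnegative. This
gives $G_0\ge h+W_\Delta$ and $\Prob_{\Delta,h}(Z)\le\Prob(W_1\le R)$. Thus
$\Prob_{s,X_s}(Z)$ stays below a fixed number less than one. It converges to
$\one_Z$ by L\'evy's zero--one law, so $Z$ has probability zero.

\textit{Reaching the origin.} Let $s_*$ be the largest $s\in(0,\Delta]$ with
$X_s=0$, and put $s_*=0$ if there is none. We claim that
\begin{equation}\label{eq:hit}
\Prob_{\Delta,h}(s_*>0)\le\omega(h/\sqrt\Delta).
\end{equation}
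For $h\ge0$ this follows from $X_s\ge h+W_{\Delta-s}$. For $h<0$, the process
$X/\gamma$ has drift $kG/\gamma$ and martingale part $\int\gamma^{-1}\dd W$. Until
the origin is reached, $G\le C\sqrt s$ by Eq.~\eqref{eq:crude}. By
Eq.~\eqref{eq:potter}, the accumulated drift is then at most
$C\sqrt\Delta/\gamma(\Delta)$ and the quadratic variation is at most
$C\Delta/\gamma(\Delta)^2$. The process starts from $h/\gamma(\Delta)$, so the
exponential martingale inequality proves Eq.~\eqref{eq:hit}.

\textit{The bounds.} On $\{s_*=0\}$ we have $\Phi_0=0$ if $h>0$, and $G_0=0$ if
$h<0$. This gives the bound on $\Pi$. Optional stopping at $s_*$ gives
\[
\Phi(\Delta,h)\le C\sup_{s\le\Delta}\frac{\sqrt s}{\gamma(s)}\;\Prob_{\Delta,h}(s_*>0)
\quad(h\ge0),\qquad
G(\Delta,h)\le C\sqrt\Delta\;\Prob_{\Delta,h}(s_*>0)\quad(h<0).
\]
The supremum is at most $C\sqrt\Delta/\gamma(\Delta)$, which proves the bound on
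$U-h_-$.

For the derivatives, put $r=\frac12\Delta/(\sqrt\Delta+|h|)$. On the cylinder
$[\Delta-r^2,\Delta]\times[h-r,h+r]$ the drift $kU$ is at most $C/r$. The interior
gradient estimate for parabolic equations with bounded drift~\cite{LSU} then gives
$|\zeta'(\Delta,h)|\le Cr^{-1}\sup|\zeta|$ for any solution of $\dot\zeta=\Lc\zeta$
on this cylinder. Apply it to $\Phi$ and $\Pi$ when $h>\sqrt\Delta$, to $G$ and
$1-\Pi$ when $h<-\sqrt\Delta$, and to $\Pi$ otherwise. Since $F=-\gamma\Phi'=1-G'$
and $0\le F\le1$, the remaining bounds follow.
\end{proof}

\subsection{The observables}
\label{sec:obs}

For one packing, the cumulative numbers of positive gaps and of forces are
\[
N_h(x)=\EE\,\one\{0<G_0\le x\},\qquad N_\phi(x)=\EE\,\one\{0<\Phi_0\le x\}.
\]
We set $h(n)=\inf\{x:N_h(x)\ge n\}$ and $\phi(n)=\inf\{x:N_\phi(x)\ge n\}$. The
number of contacts $N_\phi(\infty)$ equals one (Remark~\ref{rem:iso}), so
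$\bar\phi=\EE\,\Phi_0=\av{\Phi}_\Delta$ is the mean contact force.

Two packings at distance $\Delta$ are represented, following~\cite{MV}, by two
copies of $X$ that coincide down to level $\Delta$ and evolve independently below
it. A contact is broken if $\Phi_0^{(1)}>0$ and $G_0^{(2)}>0$. Conditioning on
$X_\Delta$, the number of broken contacts, their total force in the first packing,
and their total gap in the second are
\begin{equation}\label{eq:two}
B=\av{\Pi(1-\Pi)}_\Delta,\qquad S_\phi=\av{\Phi(1-\Pi)}_\Delta,\qquad
S_h=\av{G\,\Pi}_\Delta .
\end{equation}
By Eq.~\eqref{eq:mart} and (H2),
\begin{equation}\label{eq:V}
V=\tfrac12\,\EE\big(\Phi_0^{(1)}-\Phi_0^{(2)}\big)^2
=\int_0^\Delta\frac{\av{F^2}_s}{\gamma(s)^2}\,\dd s
=\int_0^\Delta\frac{\dd s}{\gamma(s)^2}.
\end{equation}

\section{Identities at every level}
\label{sec:exact}

Suppose that $\xi(\Delta,h)$ is of class $C^{1,2}$, and that $\xi$ and
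$\dot\xi-\Lc\xi$ are $O(e^{-2h_+})$ locally uniformly in $\Delta$. Then
\begin{equation}\label{eq:rule}
\frac{\dd}{\dd\Delta}\av{\xi}_\Delta=\av{\dot\xi-\Lc\xi}_\Delta .
\end{equation}
Indeed, the local martingale in It\^o's formula is bounded, so it has mean zero. We
may then integrate against $Q_{\Delta_1}$ because
$e^{-2(X_s)_+}\le e^{-2h_+}e^{2\sup|W|}$.

\begin{proposition}[Sum rule]\label{prop:sum}
There is a constant $\sigma>0$ such that, for all $\Delta\in(0,\Delta_1]$,
\begin{equation}\label{eq:sum}
\av{F(1-F)}_\Delta=\sigma\,\gamma(\Delta),\qquad \av{G\Phi}_\Delta=\sigma\,\Delta.
\end{equation}
Under the hard-sphere conditions~\eqref{eq:HS}, $\sigma=\bar\phi$. Under the
perceptron conditions~\eqref{eq:perc}, $\sigma=\mu\bar\phi$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:decay} we may take $\xi=F$ in Eq.~\eqref{eq:rule}. With (H2) this
gives $\frac{\dd}{\dd\Delta}\av F=k(\av F-1)$. Hence $\av F=1+\sigma\gamma$ for some
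constant $\sigma$, which is the first identity. For $\Delta<\Delta_1$ the measure
$Q_\Delta$ charges every interval, and $F$ passes continuously from $1$ to $0$.
Therefore $\sigma>0$. The second identity follows by integrating
Eq.~\eqref{eq:GPhi} against $Q_\Delta$.

To evaluate $\sigma$, write $\sigma=-\av{\Phi'}-1/\gamma$ at $\Delta=\Delta_1$ and
integrate by parts. There are no boundary terms, since the density of
$Q_{\Delta_1}$ has Gaussian decay on the left and $\Phi$ has Gaussian decay on the
right. Under Eq.~\eqref{eq:HS} the logarithmic derivative of the density is
$1+\Phi$, so $-\av{\Phi'}=\av{\Phi+\Phi^2}=\bar\phi+1/\gamma$. Under
Eq.~\eqref{eq:perc}, using $h=G-\gamma\Phi$,
\[
-\av{\Phi'}=\frac{\av{(\mu-h)\Phi}}q=\frac{\mu\bar\phi-\sigma\Delta_1}q+\frac1\gamma .
\]
Thus $\sigma(q+\Delta_1)=\mu\bar\phi$, and $q+\Delta_1=1$.
\end{proof}

\begin{remark}[Mechanical meaning]
The second identity reads $\EE[\Phi_0^{(1)}G_0^{(2)}]=\sigma\Delta$, and it
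expresses force balance. In a finite perceptron the gaps are
$h_j=\eta_j\cdot x+\mu$, with patterns $\eta_j$ and $|x|=1$. At a jammed point
$x^{(1)}$ the forces satisfy
$\sum_j\phi^{(1)}_j\eta_j=-\mu\big(\sum_j\phi^{(1)}_j\big)x^{(1)}$. For any other
unit vector $x^{(2)}$ it follows that
\[
\sum_j\phi^{(1)}_jh^{(2)}_j=\mu\,\big(1-x^{(1)}\cdot x^{(2)}\big)\sum_j\phi^{(1)}_j .
\]
So $\sigma$ is the prestress. Identities of this kind are classical in rigidity
theory~\cite{Connelly} and underlie Wyart's argument~\cite{Wyart}.
\end{remark}

The observables of the broken contacts obey an exact relation of their own.

\begin{proposition}\label{prop:ode}
For all $\Delta\in(0,\Delta_1)$,
\begin{equation}\label{eq:ode}
\frac{\dd}{\dd\Delta}\big(\dot S_h+\gamma\dot S_\phi\big)=-\dot\gamma\,\dot S_\phi .
\end{equation}
\end{proposition}

\begin{proof}
The operator $\partial_\Delta-\Lc$ maps $G\Pi$, $\Phi(1-\Pi)$ and $\Pi'$ to
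$-(1-F)\Pi'$, $-F\Pi'/\gamma$ and $-kF\Pi'$, respectively. By
Lemma~\ref{lem:decay}, Eq.~\eqref{eq:rule} applies to all three. The first two give
$\gamma\dot S_\phi=-\av{F\Pi'}$ and $\dot S_h+\gamma\dot S_\phi=-\av{\Pi'}$. By the
third, the derivative of $-\av{\Pi'}$ is $k\av{F\Pi'}=-\dot\gamma\dot S_\phi$.
\end{proof}

\section{The scaling regime}
\label{sec:scaling}

Set $\ell=\sqrt{\Delta/\rho}$ and $t=h/\ell$. When $\gamma=\gamma_\infty y^{-c}$
this is the variable $t=hy^b/\sqrt{\gamma_\infty}$ of~\cite{PZ}.

\subsection{The functions $u$, $f$ and $\pi$}

\begin{lemma}\label{lem:fields}
As $\Delta\to0$, locally uniformly in $t$,
\[
U(\Delta,\ell t)/\ell\to u(t),\qquad F(\Delta,\ell t)\to f(t)=-u'(t),\qquad
\Pi(\Delta,\ell t)\to\pi(t).
\]
The limits are smooth, depend only on $c$, and satisfy $0<f<1$ and
$|u-t_-|+|f-\one_{t<0}|+|\pi-\one_{t<0}|\le\omega(t)$. With $v=bt+cu$ and
$L=\frac c2\partial_t^2+v\,\partial_t$,
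\begin{equation}\label{eq:eigen}
Lu=(b-c)\,u,\qquad L(t+u)=b\,(t+u),\qquad L\pi=0.
\end{equation}
\end{lemma}

\begin{proof}
The function $U_\epsilon(\Delta,h)=\epsilon^{-1/2}U(\epsilon\Delta,\epsilon^{1/2}h)$
solves
\begin{equation}\label{eq:U}
\dot U=\tfrac12U''+k\,U(1+U')
\end{equation}
with coefficient $\epsilon k(\epsilon\Delta)$ in place of $k$. As $\epsilon\to0$,
this coefficient tends to $\rho/\Delta$ locally uniformly. The last term is locally
bounded, uniformly in $\epsilon$. Interior $L^p$ estimates for the heat
equation~\cite{LSU} then make $U_\epsilon$ and $U_\epsilon'$ relatively compact for
locally uniform convergence. Each limit is a smooth solution of Eq.~\eqref{eq:U} on
$(0,\infty)\times\Real$ with $k=\rho/\Delta$. It satisfies $-1\le U'\le0$ and
Eq.~\eqref{eq:crude}.

There is at most one such solution. The difference $\zeta=U_1-U_2$ of two of them
solves $\dot\zeta=\frac12\zeta''+kU_1\zeta'+k(1+U_2')\zeta$, and the last
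coefficient lies in $[0,\rho/\Delta]$. For $s<\Delta$ the Feynman--Kac formula gives
\[
\sup_h|\zeta(\Delta,h)|\le(\Delta/s)^\rho\,C\sqrt s ,
\]
which tends to zero with $s$ because $\rho<\frac12$. So the whole family converges,
and its limit depends only on $\rho$. The limit is invariant under the rescaling,
hence of the form $\ell\,u(h/\ell)$.

Substitution in Eq.~\eqref{eq:U} gives $Lu=(b-c)u$. Adding $Lt=bt+cu$ gives the
second equation in~\eqref{eq:eigen}. Differentiating the first gives
$Lf=-cf(1-f)$. If $f$ took the value $0$ or $1$, its derivative would vanish there,
and $f$ would be constant by uniqueness for this ODE. That is excluded by the tail
bounds, which are inherited from Eq.~\eqref{eq:decay}.

The limiting solution satisfies (H1) and (H3) with $\gamma=\Delta^\rho$, so
Lemma~\ref{lem:decay} applies to it. By scale invariance its contact probability
has the form $\pi(h/\ell)$, and $L\pi=0$. The functions
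$\Pi(\epsilon\Delta,\epsilon^{1/2}h)$ are also relatively compact, by interior
estimates. The difference between any of their limits and $\pi(h/\ell)$ solves the
limiting equation $\dot\zeta=\Lc\zeta$ and is bounded by $\omega(h/\sqrt\Delta)$.
Along the limiting diffusion, $|X_s|/\sqrt s\to\infty$ almost surely, by
Eq.~\eqref{eq:limits} and Lemma~\ref{lem:decay}. The difference is therefore a
bounded martingale with limit zero, and it vanishes.
\end{proof}

These are the objects of~\cite{PZ}. If $J$ is defined by $\frac c2J'=t_--u$ and
$J(+\infty)=0$, one integration of $Lu=(b-c)u$ gives their equation for $J$, and
$f=\one_{t<0}+\frac c2J''$.

\subsection{The function $p_1$}
\label{sec:p1}

Let $w(t)=\exp\big(\frac2c\int_0^tv\big)$. Then $-w^{1/2}Lw^{-1/2}$ is the
Schr\"odinger operator
\[
H=-\frac c2\,\partial_t^2+\frac{v^2}{2c}+\frac{v'}2 .
\]
Since $v'=b-cf>b-c>0$, the potential is positive and confining, and
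$w^{-1/2}\le\omega$. The spectrum $\lambda_0<\lambda_1<\cdots$ is discrete. Let
$\Omega>0$ be the ground state, normalized in $L^2$, and set
\[
\xi_0=w^{-1/2}\Omega,\qquad p_1=w^{1/2}\Omega .
\]
Then $L\xi_0=-\lambda_0\xi_0$ and
\begin{equation}\label{eq:p1}
\tfrac c2\,p_1''-(vp_1)'=-\lambda_0\,p_1 .
\end{equation}
This is the eigenvalue equation of~\cite{PZ}, with $a=b-\lambda_0$.

On each half-line the potential is that of a harmonic oscillator, up to an error
bounded by $\omega(t)$. The square-integrable solution $\Omega$ is therefore
asymptotic at each end to a nonzero multiple of the decaying parabolic cylinder
function~\cite[Ch.~XI, Sec.~9]{Hartman}. Multiplying by $w^{1/2}$ gives
\begin{equation}\label{eq:tails}
p_1(t)\sim A_+\,t^{-\alpha}\quad(t\to+\infty),\qquad
p_1(t)\sim A_-\,|t|^{\theta}\quad(t\to-\infty),
\end{equation}
with $A_\pm>0$, $\alpha=a/b$ and $\theta=(c-a)/(b-c)$. The numbers $A_\pm$, and $K$
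in Eq.~\eqref{eq:K}, depend only on $c$.

Let $P_T$ be the Markov semigroup generated by $L$. By the Girsanov and
Feynman--Kac formulas, $P_T=w^{-1/2}e^{-TH}w^{1/2}$. The kernel of $e^{-H}$ is
dominated by a heat kernel, so $e^{-H}$ maps $L^2$ boundedly into $L^\infty$. Hence
$\xi_0\le\omega$. For continuous $\xi$ of compact support and $T\ge1$, the spectral
theorem gives
\begin{equation}\label{eq:gap}
\Big|P_T\xi(t)-e^{-\lambda_0T}\xi_0(t)\!\int\! p_1\xi\Big|
\le C_\xi\,e^{-\lambda_1T}\,w(t)^{-1/2}.
\end{equation}

\subsection{The normalization of $p_1$}

Let $\nu_\Delta$ be the image of $Q_\Delta/\gamma(\Delta)$ under $h\mapsto h/\ell$.

\begin{proposition}\label{prop:norm}
One has $\lambda_0=c$, and $\nu_\Delta$ converges vaguely to
$(\sigma/K)\,p_1(t)\,\dd t$ as $\Delta\to0$. Moreover, let $\xi_\Delta$ be
continuous functions with a common bound $\omega(t)$ that converge locally
uniformly to $\xi$. Then
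\begin{equation}\label{eq:conv}
\int\xi_\Delta\,\dd\nu_\Delta\;\longrightarrow\;\frac\sigma K\int p_1\,\xi\,\dd t .
\end{equation}
\end{proposition}

\begin{proof}
In this proof we label levels by $\tau=-(\log\Delta)/(2b)$. The process $X/\ell$
has generator $L_\tau=\frac c2\partial_t^2+v_\tau\partial_t$, where
$v_\tau=bt+2b\Delta k\,U/\ell$. The drifts $v_\tau$ are uniformly Lipschitz and
converge locally uniformly to $v$.

\textit{Compactness.} Fix $c'\in(c,b)$. For large $\tau$ we have
$2b\Delta k\le c'$, so Eq.~\eqref{eq:crude} gives $t\,v_\tau(t)\ge(b-c')t^2-C|t|$.
Thus $\psi(t)=\exp(-\sqrt{1+t^2})$ satisfies, for some $R$,
\[
L_\tau\psi\le-b\,\psi+C\,\one_{|t|\le R}.
\]
By Lemma~\ref{lem:fields}, $F(1-F)$ is bounded below on $|t|\le R$ for large
$\tau$. The sum rule then gives $\av{\one_{|t|\le R}}_\tau\le C\gamma(\tau)$.
Choose $\tau_0$ so that these bounds hold for $\tau\ge\tau_0$, and so that
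$\ell(\tau_0)\le\frac12$, which makes $\av\psi_{\tau_0}$ finite. It\^o's formula
yields
\[
\av\psi_\tau\le e^{-b(\tau-\tau_0)}\av\psi_{\tau_0}
+C\int_{\tau_0}^\tau e^{-b(\tau-\tau')}\gamma(\tau')\,\dd\tau'\le C\gamma(\tau).
\]
The last step uses $\gamma(\tau')\le C\gamma(\tau)e^{2b\rho'(\tau-\tau')}$ and
$2\rho'<1$. Hence $\int\psi\,\dd\nu_\tau\le C$.

Let $\mathcal N$ be the set of vague limit points of $\nu_\tau$ as $\tau\to\infty$.
Since $\omega/\psi\to0$ at infinity, integrals of families $\xi_\Delta$ as in the
statement pass to the limit along every vaguely convergent sequence. In particular,
every $\nu\in\mathcal N$ satisfies
\begin{equation}\label{eq:N}
\int\psi\,\dd\nu\le C,\qquad\int f(1-f)\,\dd\nu=\sigma .
\end{equation}

\textit{Evolution of the limit points.} Let $\nu_{\tau_j}\to\nu$ and fix $T>0$.
Along a subsequence, $\nu_{\tau_j-T}$ converges to some $\nu^T\in\mathcal N$. Let
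$\xi$ be continuous with compact support, and let $P^{(j)}$ be the transition
operator from $\tau_j-T$ to $\tau_j$. By Gronwall's inequality,
$P^{(j)}\xi\to P_T\xi$ locally uniformly. The drifts grow at most linearly, so a
path starting from $t$ can end in the support of $\xi$ only if its Brownian motion
reaches a size $|t|/C-C$, where $C$ depends on $T$ and $\xi$. The functions
$P^{(j)}\xi$ therefore have a common bound $\omega(t)$. Finally,
$\gamma(\tau_j-T)/\gamma(\tau_j)\to e^{cT}$ by (H3). We obtain
\begin{equation}\label{eq:evol}
\int\xi\,\dd\nu=e^{cT}\int P_T\xi\,\dd\nu^T .
\end{equation}
This is an equality of measures, so it also holds for $\xi=\xi_0$.

\textit{Identification.} For each $\epsilon>0$ we have
$f(1-f)\le\epsilon\psi+C_\epsilon\xi_0$, and also $\xi_0\le C\psi$. By
Eq.~\eqref{eq:N}, $\int\xi_0\,\dd\nu$ lies between two positive constants,
uniformly over $\mathcal N$. Equation~\eqref{eq:evol} gives
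$\int\xi_0\,\dd\nu=e^{(c-\lambda_0)T}\int\xi_0\,\dd\nu^T$ for every $T$, and
therefore $\lambda_0=c$. Inserting Eq.~\eqref{eq:gap} in Eq.~\eqref{eq:evol},
\[
\int\xi\,\dd\nu=\Big(\int\xi_0\,\dd\nu\Big)\int p_1\xi\,\dd t
+O\big(e^{-(\lambda_1-\lambda_0)T}\big).
\]
Letting $T\to\infty$ shows that $\nu$ is a multiple of $p_1\,\dd t$. By
Eq.~\eqref{eq:N} the multiple is $\sigma/K$. The limit point is thus unique, which
completes the proof.
\end{proof}

The equality $\lambda_0=c$ says that $a=b-c$, which is the identity $a+b=1$. We use
it in the form
\begin{equation}\label{eq:relations}
1-\alpha=\frac cb=2\rho,\qquad 1+\theta=\frac c{b-c}=\frac{\rho}{\frac12-\rho},\qquad
\frac1{1-\alpha}-\frac1{1+\theta}=1 .
\end{equation}

\begin{remark}[Isostaticity]\label{rem:iso}
The number of contacts equals $\av\Pi_\Delta$ for every $\Delta$. By
Eqs.~\eqref{eq:decay} and~\eqref{eq:conv}, $|\av{\Pi-F^2}_\Delta|\le C\gamma\to0$.
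By (H2) the number of contacts is therefore one.
\end{remark}

\subsection{Matching with small gaps and weak forces}

\begin{lemma}\label{lem:match}
For every fixed $x>0$, as $\Delta\to0$,
\[
\frac{N_h(x\ell)}{\sigma\gamma}\to\frac{A_+}{K(1-\alpha)}\,x^{1-\alpha},\qquad
\frac{N_\phi(x\ell/\gamma)}{\sigma\gamma}\to\frac{A_-}{K(1+\theta)}\,x^{1+\theta}.
\]
\end{lemma}

\begin{proof}
Start the diffusion from $h=\ell t$ at level $\Delta$. By Eqs.~\eqref{eq:potter},
\eqref{eq:mart} and~\eqref{eq:crude}, the variables $G_0/\ell-t_+$ and
$\gamma\Phi_0/\ell-t_-$ have Gaussian tails, uniformly in $\Delta$ and $t$.
Together with the bound on $\Pi$ in Eq.~\eqref{eq:decay}, this gives, uniformly in
$z\ge1$,
\begin{align*}
\big|\Prob_{\Delta,\ell t}(0<G_0\le z\ell)-\one_{0<t\le z}\big|
&\le\omega(t)+\omega(t-z),\\
\big|\Prob_{\Delta,\ell t}(0<\Phi_0\le z\ell/\gamma)-\one_{-z\le t<0}\big|
&\le\omega(t)+\omega(t+z).
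\end{align*}
Integrate against $\nu_\Delta$ and use Proposition~\ref{prop:norm} and
Eq.~\eqref{eq:tails}. With $C$ independent of $z$,
\begin{align*}
\limsup_{\Delta\to0}\Big|\frac{N_h(z\ell)}{\sigma\gamma}-\frac1K\int_0^zp_1\Big|
&\le C,\\
\limsup_{\Delta\to0}\Big|\frac{N_\phi(z\ell/\gamma)}{\sigma\gamma}
-\frac1K\int_{-z}^0p_1\Big|&\le C(1+z^\theta).
\end{align*}

We now remove the errors by changing the level. For the gaps, choose $\Delta'$ so
that $z\ell(\Delta')=x\ell(\Delta)$. By (H3) and Eq.~\eqref{eq:relations},
$\gamma(\Delta')/\gamma(\Delta)\to(x/z)^{1-\alpha}$. The first estimate, applied at
$\Delta'$, shows that every limit point of $N_h(x\ell)/(\sigma\gamma)$ has the form
\[
(x/z)^{1-\alpha}\Big(\frac1K\int_0^zp_1+O(1)\Big).
\]
Letting $z\to\infty$ and using Eq.~\eqref{eq:tails} proves the first claim.

For the forces, the logarithmic slope of $\ell/\gamma$ tends to $\frac12-\rho>0$.
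For small $\Delta$ we can therefore choose $\Delta'$, tending to zero with
$\Delta$, so that $z\,(\ell/\gamma)(\Delta')=x\,(\ell/\gamma)(\Delta)$. Then
$\gamma(\Delta')/\gamma(\Delta)\to(x/z)^{1+\theta}$. The same argument applies,
since $(1+z^\theta)/z^{1+\theta}\to0$.
\end{proof}

\section{The algebraic identity}
\label{sec:algebra}

The amplitudes of $S_h$ and $S_\phi$ involve the two positive integrals
\[
M_h=\int p_1\,(t+u)\,\pi\,\dd t,\qquad M_\phi=\int p_1\,u\,(1-\pi)\,\dd t .
\]
We cannot compute either of them, but we can compute their ratio. The following is
the scaling form of Proposition~\ref{prop:ode}.

\begin{theorem}\label{thm:alg}
Let $u$, $\pi$ and $p_1$ be the scaling functions of Sec.~\ref{sec:scaling}. Then
\begin{equation}\label{eq:alg}
\big(b^2-\lambda_0^2\big)\,M_h=\big(\lambda_0^2-(b-c)^2\big)\,M_\phi .
\end{equation}
With $\lambda_0=c$ this becomes $M_h/M_\phi=(1-2\alpha)/[\alpha(2-\alpha)]$.
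\end{theorem}

\begin{proof}
If $\xi$ is smooth and $\xi,\xi',\xi''$ are bounded by $\omega$, then
\begin{equation}\label{eq:weak}
\int p_1\,(L+\lambda_0)\,\xi\,\dd t=0 .
\end{equation}
For compactly supported $\xi$ this is Eq.~\eqref{eq:p1}. The general case follows
with a cutoff, since $p_1$ and $v$ grow at most polynomially.

The equation $L\pi=0$ shows that $\pi'$ is a negative multiple of $1/w$. By
Lemma~\ref{lem:fields}, the functions $(t+u)\pi$, $u(1-\pi)$ and $\pi'$ are all
admissible in Eq.~\eqref{eq:weak}. We use Eq.~\eqref{eq:eigen}, the rule
$L(\xi_1\xi_2)=\xi_1L\xi_2+\xi_2L\xi_1+c\,\xi_1'\xi_2'$, and the derivative of
$L\pi=0$ to find
\begin{align*}
L\big[(t+u)\pi\big]&=b\,(t+u)\pi+c\,(1-f)\,\pi',\\
L\big[u(1-\pi)\big]&=(b-c)\,u(1-\pi)+c\,f\,\pi',\\
L\pi'&=-\big[b\,(1-f)+(b-c)\,f\big]\,\pi'.
\end{align*}
Put $I_h=\int p_1(1-f)|\pi'|$ and $I_\phi=\int p_1f\,|\pi'|$. The three instances of
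Eq.~\eqref{eq:weak} are
\[
(b+\lambda_0)M_h=c\,I_h,\qquad(\lambda_0+b-c)M_\phi=c\,I_\phi,\qquad
(b-\lambda_0)I_h=(\lambda_0-b+c)I_\phi .
\]
Eliminating $I_h$ and $I_\phi$ gives Eq.~\eqref{eq:alg}. For the last statement,
insert $\lambda_0=c=b(1-\alpha)$ and $b-c=b\alpha$.
\end{proof}

\section{Putting it together}
\label{sec:together}

Define
\begin{equation}\label{eq:R}
\Rc=K\Big(\frac{A_-}{1+\theta}\Big)^{\frac1{1+\theta}}
\Big(\frac{1-\alpha}{A_+}\Big)^{\frac1{1-\alpha}},\qquad
\Rc'=\frac{M_\phi}{K\sqrt\rho}.
\end{equation}
Both numbers are positive and depend only on $c$. By Eq.~\eqref{eq:relations} they
do not change when $p_1$ is multiplied by a constant. Recall that
$\sigma=\bar\phi$ for hard spheres and $\sigma=\mu\bar\phi$ for the perceptron.

\begin{theorem}[One packing]\label{thm:one}
For every solution of the fullRSB equations satisfying \textup{(H1)--(H3)},
\begin{equation}\label{eq:one}
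\lim_{n\to0}\;\frac{\sigma\,h(n)}{n\,\phi(n)}=\Rc .
\end{equation}
In particular, $N_h(x)\sim a_h\,x^{1-\alpha}$ as $x\to0$ for some $a_h>0$ if and
only if $N_\phi(\sigma x)\sim a_\phi\,x^{1+\theta}$ for some $a_\phi>0$. In that case
\begin{equation}\label{eq:amp}
a_\phi=\Rc^{\,1+\theta}\,a_h^{\,2+\theta}.
\end{equation}
\end{theorem}

\begin{proof}
For small $n$, choose $\Delta$ so that $\sigma\gamma(\Delta)=n$. The limits in
Lemma~\ref{lem:match} are continuous and strictly increasing in $x$, and $N_h$,
$N_\phi$ are monotone. Hence
\[
\frac{h(n)}\ell\to\Big(\frac{K(1-\alpha)}{A_+}\Big)^{\frac1{1-\alpha}},\qquad
\frac{\gamma\,\phi(n)}\ell\to\Big(\frac{K(1+\theta)}{A_-}\Big)^{\frac1{1+\theta}}.
\]
Divide the first limit by the second. The power of $K$ is one by
Eq.~\eqref{eq:relations}, and $\gamma=n/\sigma$. This proves Eq.~\eqref{eq:one}.

The two power laws are equivalent, respectively, to
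$h(n)\sim(n/a_h)^{1/(1-\alpha)}$ and $\phi(n)\sim\sigma(n/a_\phi)^{1/(1+\theta)}$.
By Eq.~\eqref{eq:one} each implies the other, with
$a_\phi^{1/(1+\theta)}=\Rc\,a_h^{1/(1-\alpha)}$. This is Eq.~\eqref{eq:amp}.
\end{proof}

\begin{theorem}[Two packings]\label{thm:two}
For every solution of the fullRSB equations satisfying \textup{(H1)--(H3)}, as
$\Delta\to0$,
\begin{equation}\label{eq:twores}
S_\phi\sim\Rc'\,\sigma\sqrt\Delta,\qquad
\frac{S_h}{S_\phi}\sqrt{\frac V\Delta}\;\longrightarrow\;
\frac{1-2\alpha}{\alpha^{3/2}(2-\alpha)} .
\end{equation}
Moreover, $B/N_h(\sqrt\Delta)$ tends to a positive limit that depends only on $c$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:decay} and~\ref{lem:fields}, Eq.~\eqref{eq:conv} applies to
$\Pi(1-\Pi)$, $(U/\ell)(1-\Pi)$ and $(G/\ell)\Pi$. The definitions in
Eq.~\eqref{eq:two} then give
\[
B\sim\frac{\sigma\gamma}K\int p_1\,\pi(1-\pi)\,\dd t,\qquad
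S_\phi\sim\frac{\sigma\ell}K\,M_\phi,\qquad
S_h\sim\frac{\sigma\gamma\ell}K\,M_h .
\]
The middle relation is the first claim. Next, the derivative of $\Delta/\gamma^2$
is $(1-2\Delta k)/\gamma^2\sim\alpha/\gamma^2$, so Eq.~\eqref{eq:V} gives
$V\sim\Delta/(\alpha\gamma^2)$. The ratio in Eq.~\eqref{eq:twores} therefore tends
to $\alpha^{-1/2}M_h/M_\phi$, which Theorem~\ref{thm:alg} evaluates. The statement
about $B$ follows from Lemma~\ref{lem:match} with $x=\sqrt\rho$.
\end{proof}

\section{Discussion and outlook}
\label{sec:discussion}

The scaling ansatz of CKPUZ contains two undetermined numbers, the prefactor
$\gamma_\infty$ of the profile and the normalization of $p_1$. The sum rule
expresses the second through the first and the prestress. Once forces are measured
in units of $\sigma$, a single non-universal amplitude remains in the observables
considered here. It cancels in Eqs.~\eqref{eq:one} and~\eqref{eq:twores}, and so
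does any slowly varying correction to the profile.

For hard spheres, Eq.~\eqref{eq:amp} therefore holds with the same constant at every
jamming density where the hypotheses hold with the exponents in
Eq.~\eqref{eq:exponents}. The same constant governs the perceptron, with gaps
measured in units of $1/\mu$. We close with four open points.

(i) \emph{The hypotheses.} We have not constructed a solution satisfying
(H1)--(H3). For the perceptron at margin $-1$, Ref.~\cite{OAI} constructs the
critical limit of the microscopic model and selects the limiting logarithmic slope
of its susceptibility, which is the quantity in (H3). We have not checked our
hypotheses against that construction, and so we make no claim about the microscopic
model.

(ii) \emph{The values of $\Rc$ and $\Rc'$.} We have no closed form for them. A
coarse numerical integration of Eqs.~\eqref{eq:eigen} and~\eqref{eq:p1} at
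$c=0.4157$, with $p_1(0)=1$, gives $K\approx0.38$, $A_+\approx0.73$ and
$A_-\approx1.35$, and suggests $\Rc\approx0.25$ and $\Rc'\approx2.3$. These figures
carry no error bounds and are not part of the theorems.

(iii) \emph{Finite pressure.} The cage size vanishes as a power of the pressure
near jamming. One expects its amplitude to be tied to $a_h$ as well. A proof would
have to control the profile near its cutoff, where it is not scale invariant.

(iv) \emph{Finite dimension.} The measured jamming exponents depend very little on
dimension. Whether the same is true of these amplitude combinations is not known.
Equation~\eqref{eq:intro1} can be tested on existing packings by sorting their gaps
and forces, with no exponent to fit. The weak forces associated with localized
buckling~\cite{LDW}, which the theory does not describe, would have to be removed
first.

\end{document}
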